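# PLAR: Prefix-Load Adaptive Resampling for Process-Level Verification without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time scaling selects among $M$ reasoning paths by calling a process reward model (PRM) on individual steps. The GICA framework casts this as top-$K$ identification over compositional arms and shares information through a linear surrogate. We ask how much sharing is available with no surrogate at all. A PRM scores a step together with its prefix, so the candidates form a prefix forest. We prove that on **every** such forest the worst-case cost of finding an $\epsilon$-optimal path, for small $\epsilon$, is $\Theta(\rho\,\epsilon^{-2}\log(1/\delta))$ verifier calls. Here $\rho$ is given, up to constants, by an explicit nested square root. The constants are universal, and no logarithm of $M$ or of the path length appears. This extends the guarantee of median elimination from independent arms to all trees. For exact top-$K$ identification, we attain the change-of-measure complexity up to $\log K$ and an iterated logarithm of the gap, removing the $\log M$ and Gaussian-width terms of earlier bounds. The prefix structure matters: if two paths may share one step at an arbitrary position, a factor $\log M$ can be unavoidable.

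## 1 Introduction

Test-time scaling (TTS) improves the answers of a language model by generating many reasoning paths and letting a verifier choose (Snell et al., 2025). PRMs judge the steps of each path (Lightman et al., 2023), and each judgment is expensive. GICA (Anonymous) therefore treats a path as a compositional arm, whose utility is the average of its step means, and queries steps adaptively.

GICA's guarantee needs step means that are linear in known features, together with a pair–step correlation condition. That condition holds only for collinear features (Remark 3.2). There is, however, a form of sharing that needs neither assumption: paths that begin identically present identical inputs to the verifier. This raises our question. **Given only the way the candidates branch, how many verifier calls does selection require?**

A natural guess is the cost $\rho/\epsilon^2$ of making the variance of every estimated path difference at most $\epsilon^2$. But the empirical leader is the largest of $M$ noisy estimates, so it tends to be overestimated. Existing analyses pay for this with a union bound or a Gaussian width. For independent arms, median elimination avoids the payment by repeatedly discarding half of the arms (Even-Dar et al., 2002). On a tree, discarding half of the paths may leave nearly all of the cost in place, because the survivors can cover the same prefixes.

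We show that the guess is nevertheless correct. Our algorithm, PLAR, repeatedly places load on the current leaders and resamples any subtree whose load is large relative to its cost. Our contributions are: (i) an estimator that is accurate on almost all *adaptively chosen* paths, at a constant multiple of the cost of being accurate on each fixed path (Lemma 3.4); (ii) matching worst-case bounds on every prefix forest, and a nearly matching instance-dependent bound, both for arbitrary path lengths (Theorems 3.5 and 3.6); (iii) an extension to all tolerances for equal lengths, and a counterexample when sharing is not through prefixes (Section 4).

## 2 Related Works

### 2.1 Process-Level Verification

We take step-level queries, length-normalized utilities and the $\epsilon$-optimal top-$K$ target from GICA. Our model is GICA's with one coordinate per distinct step and independent noise. The upper bounds therefore hold whether or not any low-dimensional surrogate fits. Shared prefixes arise whenever candidates come from beam or tree search (Yao et al., 2023; Snell et al., 2025).

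### 2.2 Combinatorial Pure Exploration and Top-$K$ Selection

For equal lengths and $K=1$, our problem is the tree-planning case of combinatorial pure exploration (Gabillon et al., 2016; Chen et al., 2017). Let $H$ be the change-of-measure complexity defined below, and let $\Delta$ be the smallest gap. The closest results apply to general set systems and allow unbounded means:

- Chen et al. (2017) obtain $O\big(H\log\frac1\delta+H\log\frac1\Delta\,(\log M+\log\log\frac1\Delta)\big)$. They also show that $\log M$ is necessary for some set systems.
- Katz-Samuels et al. (2020) replace $H\log M$ by a squared Gaussian width. On trees, this can still be of order $H\log M$ (Section 4.1).

For linear bandits with $M$ arms in dimension $d$, Maiti et al. (2026) generalize median elimination and retain a factor $\log(M/d)$.

For independent arms the union bound is known to be avoidable (Even-Dar et al., 2002; Karnin et al., 2013; Jamieson et al., 2014), and the dependence on the gaps is now understood more finely than in our bound (Aronow et al., 2026). We know of no earlier removal of the union bound on general trees.

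Elimination based on optimal designs is due to Soare et al. (2014) and Fiez et al. (2019). Our load update is in the spirit of Clarkson's (1995) reweighting, and its analysis uses the stopping-time argument of Calderón and Zygmund (1952).

## 3 Methods

We describe the model, define its complexity, and then give the algorithm and its guarantees. Throughout, $C$ is a universal constant that may change from line to line, $1\le K<M$, and $0<\delta\le1/8$.

### 3.1 Process-Level Verification on a Prefix Forest

Let $\Pi=\{\pi_1,\dots,\pi_M\}$ be the candidates. Path $\pi$ has length $T_\pi\le T_{\max}$. Two paths share a step exactly when they agree up to and including that step. The set $\mathcal S$ of distinct steps is thus a rooted forest. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

**Assumption 3.1** (Verifier). A call to step $s$ returns an independent draw from a fixed law with mean $\theta_s\in[-1,1]$ and 1-sub-Gaussian noise.

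Deterministic verifiers are included. Put $g(\pi)=\mathbf 1_\pi/T_\pi\in\mathbb R^{\mathcal S}$ and $\mu(\pi)=\langle g(\pi),\theta\rangle$.

*Remark 3.2* (Pair–step correlation). GICA's Assumption 3.2 bounds from below the squared cosine between each nonzero path contrast and each nonzero step feature, in the inner product $A^{-1}$, for every $A\succeq\lambda I$. Two linearly independent vectors are orthogonal in some inner product, and rescaling $A$ preserves cosines. Hence, if any contrast is nonzero, the assumption places all step features on one line.

### 3.2 Problem Formulation: The Design Value of a Prefix Forest

Index the paths so that $\mu(\pi_1)\ge\dots\ge\mu(\pi_M)$. Let $P_K^\star=\{\pi_1,\dots,\pi_K\}$ and $\Delta_{\mathcal C}=\mu(\pi_K)-\mu(\pi_{K+1})$. A set of $K$ paths is *$\epsilon$-optimal* if each member has utility at least $\mu(\pi_K)-\epsilon$.

A *design* is a positive vector $n$. Write $|n|=\sum_sn_s$ and $\|z\|_n^2=\sum_sz_s^2/n_s$. For $P\subseteq\Pi$, define
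$$\rho(P)=\inf\big\{|n|:\ \|g(\pi)-g(\pi')\|_n\le1\ \text{ for all }\pi,\pi'\in P\big\}.$$
When $\Delta_{\mathcal C}>0$, define
$$H(\theta)=\inf\big\{|n|:\ \|g(\pi_p)-g(\pi_{p'})\|_n\le\mu(\pi_p)-\mu(\pi_{p'})\ \text{ for all }p\le K<p'\big\}.$$

The value $\rho$ can be read off the forest. For any forest $\mathcal T$, set
$$W(s)=1+\Big(\sum_{u\text{ child of }s}W(u)^2\Big)^{1/2},\qquad W(\mathcal T)^2=\sum_{s\text{ root}}W(s)^2.\tag{1}$$
The *trunk* of $P$ consists of the steps common to all its paths. The rest of a path is its *tail*. A path has *class* $c$ if $2^{c-1}<T_\pi\le2^c$. Let $\mathcal T_c(P)$ be the forest formed by the tails of the class-$c$ paths, and put
$$\Lambda(P)=\sum_{c\ge0}4^{-c}\,W(\mathcal T_c(P))^2.$$

**Lemma 3.3** (Explicit design value). *We have $\Lambda(P)/32\le\rho(P)\le125\Lambda(P)$. If all paths have length $T$ and $\mathcal T$ is the forest of tails, then $W(\mathcal T)^2\le T^2\rho(P)\le2W(\mathcal T)^2$.*

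*Proof.* See Appendix A.2. $\square$

We also use the standard dual form (Appendix A.1). With $\omega$ ranging over probability measures on $P^2$,
$$\sqrt{\rho(P)}=\max_\omega F(\omega),\qquad F(\omega)=\sum_s\Big(\sum_{\pi,\pi'}\omega(\pi,\pi')\,(g(\pi)-g(\pi'))_s^2\Big)^{1/2}.\tag{2}$$

### 3.3 PLAR: Resampling by Prefix Load

One *stage* of PLAR takes a set $P$, an accuracy $\alpha>0$ and a failure parameter $\zeta\in(0,1)$.

#### 3.3.1 Work Forest and Batches

We first separate the length classes. Let $D$ be the length of the trunk, and let $T_-$ and $T_+$ be the smallest and largest lengths in $P$. The *work forest* is the disjoint union of:

- a copy of each $\mathcal T_c(P)$, with weights $w_v=2^{-c}$ and the cheapest design satisfying the first inequality of Eq. (3);
- a copy of the trunk, with weights $w_v=w_0:=1/T_--1/T_+$ and design $n_v=Dw_0^2$, omitted if $Dw_0=0$.

Appendix A.2 shows that
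$$\sum_{u\preceq v}\frac{w_u^2}{n_u}\le1\ \text{ for every node }v,\qquad N:=\sum_vn_v\le5\Lambda(P).\tag{3}$$

Let $V(v)=\sum_{u\preceq v}w_u\theta_u$. Let $v_0$ be the last node of the trunk and $v_\pi$ the last node of the tail of $\pi$. Terms for absent nodes are zero. For $\pi$ of class $c$,
$$\mu(\pi)=b+a_\pi V(v_0)+a'_\pi V(v_\pi),\tag{4}$$
where $a_\pi=(1/T_\pi-1/T_+)/w_0\in[0,1]$ and $a'_\pi=2^c/T_\pi\in[1,2)$. The shift $b=T_+^{-1}\sum_{s\in\text{trunk}}\theta_s$ is common to all paths and does not affect the ranking.

Put $\kappa=\alpha/9$. For each *level* $j\ge1$, let
$$x_j=\frac{\kappa}{j(j+1)},\qquad B_j=\frac{12}{x_j^2}\log\frac{2\cdot4^j}{\zeta}.$$
*Batch* $(v,j)$ makes a Poisson number of calls to the step copied by $v$. The mean of this number, $n_vB_j$, is the batch's *intensity*. The estimate $\widehat\theta_{v,j}$ is the sum of the scores divided by $n_vB_j$. A node with $n_v<\kappa w_v$ is *skipped*: it receives no calls, and $\widehat\theta_{v,j}=0$.

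#### 3.3.2 Step Query Rule

Let $m(v)=N^{-1}\sum_{u\succeq v}n_u$ be the share of the cost in the subtree of $v$. A stage has $Q=\lceil N/\min_vn_v\rceil$ rounds, with $Q=1$ if the work forest is empty. Round $t$ ends by choosing a distribution $\nu_t$ on $P$. The *load* and *level* of $v$ in round $t$ are
$$L_t(v)=\frac1Q\sum_{i<t}\nu_i\{\pi:v\preceq v_\pi\},\qquad J_t(v)=\min\big\{j\ge1:\ L_t(u)<2^jm(u)\text{ for all }u\preceq v\big\}.\tag{5}$$
The round opens each batch $(v,J_t(v))$ that is not yet open, and computes
$$\widehat V_t(v)=\sum_{u\preceq v}w_u\widehat\theta_{u,J_t(u)},\qquad\widehat\mu_t(\pi)=a_\pi\widehat V_t(v_0)+a'_\pi\widehat V_t(v_\pi).\tag{6}$$

---

**Algorithm 1** One stage of PLAR

**Require:** $P$, $\alpha$, $\zeta$, and a selection rule.

1. Build the work forest.
2. **For** $t=1,\dots,Q$: compute the levels by Eq. (5), open the missing batches, compute $\widehat\mu_t$ by Eq. (6), and choose $\nu_t$ by the selection rule.
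3. **Output** $\widehat\mu_t$ for an independent, uniformly random $t\in\{1,\dots,Q\}$.

---

Call $\pi$ *accurate* in round $t$ if $|\widehat\mu_t(\pi)+b-\mu(\pi)|\le\alpha$.

**Lemma 3.4** (Accuracy on adaptively chosen paths). *For every selection rule:*

*(i) the opened batches have total intensity at most $CN\alpha^{-2}\log(2/\zeta)$;*

*(ii) each fixed path is accurate in all rounds with probability at least $1-\zeta$;*

*(iii) in the output round $t$, the expected $\nu_t$-mass of the inaccurate paths is at most $3\zeta$.*

*Proof.* See Appendix A.3. $\square$

#### 3.3.3 Selection and Stopping Rules

**Tolerance mode** ($0<\epsilon\le1$). If $\rho(\Pi)\le\epsilon^2$, return any $K$ paths. Otherwise, run one stage on $\Pi$ with $\alpha=\epsilon/2$ and $\zeta=\delta/(8K)$, taking $\nu_t$ uniform on the empirical top $K$. Return the empirical top $K$ of the output round. Abort if the budget of Theorem 3.5 would be exceeded.

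**Exact mode.** Keep an active set $A$ and a quota $k$, initially $\Pi$ and $K$. Stage $r=1,2,\dots$ runs on $A$ with $\alpha=2^{-r}$ and $\zeta=\delta/(1600Kr^2)$. Let $\widehat\mu_{(i)}$ be the $i$-th largest estimate in round $t$. That round proposes to

- accept $\pi$ if $\widehat\mu_t(\pi)>\widehat\mu_{(k+1)}+2\alpha$;
- reject $\pi$ if $\widehat\mu_t(\pi)<\widehat\mu_{(k)}-2\alpha$.

Let $U_t$ be the set of undecided paths, and let $\omega_t$ attain the maximum in Eq. (2) for $U_t$. Half of $\nu_t$ is uniform on the empirical top $k+1$. The other half is the law of a uniformly chosen member of a pair drawn from $\omega_t$, and is arbitrary if $U_t$ is empty.

Carry out the proposals of the output round, so that $A$ becomes $U_t$ and $k$ falls by the number accepted. If $k=0$, return the accepted paths. If $k=|A|$, return them together with $A$.

### 3.4 Sample Complexity Analysis

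**Theorem 3.5** (Worst-case cost on every prefix forest).

*(i) In tolerance mode, PLAR returns an $\epsilon$-optimal set with probability at least $1-\delta$. The number of calls is at most*
$$C\,\frac{\rho(\Pi)}{\epsilon^2}\log\frac K\delta .$$

*(ii) Let $K=1$, $\epsilon\le1/(3T_{\max})$, and let the noise be standard Gaussian. Any algorithm with this correctness guarantee for all $\theta\in[-1,1]^{\mathcal S}$ makes at least $C^{-1}\rho(\Pi)\epsilon^{-2}\log(1/\delta)$ calls in expectation at $\theta=0$.*

Call an algorithm *$\delta$-correct* if, for every $\theta\in[-1,1]^{\mathcal S}$, it has probability at most $\delta$ of returning a $K$-set whose total utility is not maximal.

**Theorem 3.6** (Instance-dependent cost).

*(i) In exact mode, PLAR is $\delta$-correct. If $\Delta_{\mathcal C}>0$, then with probability at least $1-\delta$ it returns $P_K^\star$ after a number of calls that is at most*
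$$C\,H(\theta)\Big(\log\frac K\delta+\log\log_2\frac8{\Delta_{\mathcal C}}\Big).$$

*(ii) Let the noise be standard Gaussian, $\theta\in[-\frac12,\frac12]^{\mathcal S}$ and $\Delta_{\mathcal C}>0$. Suppose a $\delta$-correct algorithm returns $P_K^\star$ within $B$ calls with probability at least $1-\delta$. Then*
$$B\ge\big(H(\theta)-4T_{\max}^4\,\rho(\Pi)\big)\log\frac1{4\delta}.$$

*Proof sketch.* Full proofs are in Appendices A.4 and A.5. Both upper bounds rest on Lemma 3.4. The total load is at most one, so the nodes that reach level $j$ hold at most a $2^{1-j}$ share of the cost. This pays for the resampling.

Levels never decrease along a path. Its error therefore splits into one interval per level, and a maximal inequality controls each interval. The subtrees in which level $j$ is misleading have expected cost share at most $\zeta4^{-j}$. Such a subtree absorbs at most $2^{j+1}$ times its share in load before it leaves level $j$. Summing over $j$ bounds the expected load on inaccurate paths by $O(\zeta)$. $\square$

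The term subtracted in Theorem 3.6(ii) does not depend on $\theta$, so it is negligible as $\Delta_{\mathcal C}\to0$. Neither remaining logarithm can be removed uniformly. For $M\ge2K$ independent arms, $\Omega(M\epsilon^{-2}\log(K/\delta))$ calls are needed (Kalyanakrishnan et al., 2012). The iterated logarithm is needed already for two arms (Jamieson et al., 2014).

## 4 Examples and Results

We report no experiments. Instead, we settle three questions analytically. **RQ1:** How large are the savings? **RQ2:** What changes at coarse tolerances? **RQ3:** Is sharing through prefixes essential?

### 4.1 Size of the Savings (RQ1)

Suppose all paths have length $T$, and let $N_q$ count the tail steps at depth $q$. Applying Minkowski's inequality to Eq. (1), one depth at a time, gives $W\le\sum_q\sqrt{N_q}$. Equality holds when steps of equal depth have isomorphic subtrees. Hence
$$\rho(\Pi)\le2\Big(\frac1T\sum_q\sqrt{N_q}\Big)^2,$$
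while a single exhaustive pass costs at least $\sum_qN_q$ calls. For disjoint paths, $\rho=\Theta(M)$.

Now take a 4-ary forest with $k$ tiers, in which tier $i$ has $4^i$ unbranched segments of $2^{k-i}$ steps each. Then $M=4^k$, $T=2^k-1$ and $W=k2^k$. There are $\Theta(M)$ steps, but $\rho=\Theta(\log^2M)$.

The Gaussian width is larger. Fix a design with $|n|=1$, and give step $s$ independent Gaussian noise of variance $1/(T^2n_s)$. By Cauchy–Schwarz, a tier-$i$ segment of design mass $y$ has standard deviation at least $2^{-i}y^{-1/2}$. At each branching, pick two children at random and follow the one with larger noise. The resulting path is uniform. If tier $i$ has design mass $\lambda_i$, Jensen's inequality shows that it contributes $\Omega(\lambda_i^{-1/2})$ in expectation. Since $\sum_i\lambda_i^{-1/2}\ge k^{3/2}$, the squared width is $\Omega(\log^3M)$ for every design.

***Insight 1.*** *On this forest, the union-bound and Gaussian-width criteria are both of order $\log^3M$. At constant confidence and small $\epsilon$, the optimal cost is $\Theta(\epsilon^{-2}\log^2M)$.*

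### 4.2 Coarse Tolerances (RQ2)

When $\epsilon T\gg1$, an algorithm can afford to ignore some steps. Let all paths have length $T$, with tail forest $\mathcal T$. Define
$$\rho^{(x)}=T^{-2}\min_ZW(\mathcal T\setminus Z)^2.$$
Here $Z\subseteq\mathcal T$ contains at most $xT$ steps of each path, and $\mathcal T\setminus Z$ inherits the ancestor order.

**Proposition 4.1.** *For every $\epsilon\in(0,1]$, an $\epsilon$-optimal set can be found with probability at least $1-\delta$ using $C(1+\rho^{(\epsilon/4)}\epsilon^{-2})\log(K/\delta)$ calls. For $K=1$ and standard Gaussian noise, at least $\rho^{(3\epsilon)}\log(1/(4\delta))/(12\epsilon^2)$ expected calls are necessary at $\theta=0$.*

*Proof.* See Appendix A.4. $\square$

***Insight 2.*** *For equal lengths, deleting an $O(\epsilon)$ fraction of each path is the only further worst-case saving at coarse tolerances.*

### 4.3 Sharing beyond Prefixes (RQ3)

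If the verifier ignores context, paths may share steps anywhere. The definition of $\rho$ is unchanged. Chen et al. (2017) force a factor $\log M$ with sets that may overlap in half of their elements. For the tolerance problem, a single common step is enough.

**Theorem 4.2.** *For every sufficiently large prime $T$, there are $M=T^2$ paths of length $T$, any two sharing at most one step, with the following property. For standard Gaussian noise and all sufficiently small $\epsilon$, finding an $\epsilon$-optimal path with probability $3/4$ requires a worst-case budget of at least $\rho(\Pi)\log M/(256\epsilon^2)$ calls.*

*Proof.* See Appendix A.6. $\square$

***Insight 3.*** *Prefix overlaps of any size never force a union bound, but single-step overlaps can.*

## 5 Conclusion

The branching pattern of the candidates determines the worst-case cost of selecting a path, through the recursion in Eq. (1), and PLAR attains that cost without features. Our constants are large, and we make no claim about practical running time. Candidates that diverge immediately have $\rho=\Theta(M)$, so any saving in $M$ there must come from a statistical assumption such as GICA's. The exact dependence on $K$ for a given forest remains open.

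# A Theoretical Analysis

## A.1 Notation and Preliminaries

Write $\ell=\log(1/(4\delta))$, so that $\ell\ge\frac13\log(1/\delta)$. We use four standard facts.

**(i) Duality.** We have $\rho(P)=\inf_{|\lambda|=1}\max_\omega\mathbb E_\omega\|g(\pi)-g(\pi')\|_\lambda^2$. The objective is convex in $\lambda$ and linear in $\omega$, so Sion's minimax theorem exchanges the two operations. Since $\inf_\lambda\sum_sc_s/\lambda_s=(\sum_s\sqrt{c_s})^2$, Eq. (2) follows. On nonnegative measures, $F$ is subadditive and $F(x\omega)=\sqrt x\,F(\omega)$.

**(ii) Bounded gaps.** By Cauchy–Schwarz, $|\langle z,\theta\rangle|\le\|z\|_1\le\|z\|_n\sqrt{|n|}$. Hence any two utilities differ by at most $\sqrt{\rho(\Pi)}$, and $H(\theta)\ge1$.

**(iii) Calls and intensity.** A Poisson variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. So $\exp(\text{calls}-2\cdot\text{intensity})$ is a supermartingale as batches are opened. By Ville's inequality, with probability at least $1-\delta/2$, the number of calls never exceeds twice the intensity so far plus $\log(2/\delta)$.

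**(iv) Change of measure** (Kaufmann et al., 2016, Lemma 1). Let the noise be standard Gaussian. Let $N_s$ count the calls to $s$ up to an almost surely finite stopping time, and let $E$ be an event determined by that time. Then
$$\tfrac12\sum_s\mathbb E_\theta[N_s]\,h_s^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta+h}(E)\big).$$
Also $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. So if $\mathbb P_\theta(E)\ge\frac12$ and $\mathbb P_{\theta+h}(E)\le\delta$, then $\sum_s\mathbb E_\theta[N_s]h_s^2\ge\ell$.

## A.2 Designs on Forests

The first lemma identifies Eq. (1) as the value of an allocation problem.

**Lemma A.1.** *The minimum of $|n|$ subject to $\sum_{u\preceq v}1/n_u\le x$ for all $v\in\mathcal T$ is $W(\mathcal T)^2/x$.*

*Proof.* We use induction. Costs add over components, and a single node costs $1/x$. If a root $s$ with children has $1/n_s=y$, its tree costs $1/y+(W(s)-1)^2/(x-y)$. The minimum over $y$ is $W(s)^2/x$. $\square$

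The next lemma shows that one design can pay for all length classes and all stages at once. It is the reason that no factor $\log T_{\max}$ or $\log(1/\Delta_{\mathcal C})$ appears.

**Lemma A.2** (Summing over scales). *Let $P_0\supseteq\dots\supseteq P_R$ be nonempty, and let $\mathrm{tail}_r$ denote tails relative to $P_r$. Suppose that*
$$\sum_{s\in\mathrm{tail}_r(\pi)}1/n_s\le4^{-r}T_\pi^2\qquad\text{for all }r\text{ and }\pi\in P_r.\tag{7}$$
*Then $\sum_r4^r\Lambda(P_r)\le32|n|$. Eq. (7) holds whenever $\|g(\pi)-g(\pi')\|_n\le2^{-r}$ for all $r$ and $\pi,\pi'\in P_r$.*

*Proof.* If $\pi$ has a nonempty tail, some $\pi'\in P_r$ avoids the first step of that tail, and hence all of it. This proves the last claim.

Fix a class $c$. The forests $\mathcal T_c(P_r)$ decrease with $r$, because paths disappear and the trunk grows. Let $r(s)$ be the last index $r$ with $s\in\mathcal T_c(P_r)$. For fixed $r$, put $n'_s=2^{r-r(s)}n_s$ on $\mathcal T_c(P_r)$.

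Let $\pi\in P_r$ have class $c$, and let $i\ge r$. Among the steps of $\mathrm{tail}_r(\pi)$ with $r(s)=i$, the deepest lies on some class-$c$ path $\pi'\in P_i$. The others are its ancestors and lie outside the trunk of $P_i$. So all of them belong to $\mathrm{tail}_i(\pi')$, and Eq. (7) gives
$$\sum_{s\in\mathrm{tail}_r(\pi)}1/n'_s\le\sum_{i\ge r}2^{i-r}4^{c-i}=2\cdot4^{c-r}.$$

Let $h=\lfloor2^{c-2}\rfloor$. Call a step *deep* if its depth in $\mathcal S$ exceeds $h$, where first steps have depth one. Put $n''_s=n'_s$ for deep $s$. For $s$ of depth $q\le h$, let $n''_s$ be the sum of $n'_u$ over its descendants $u\in\mathcal T_c(P_r)$ of depth $q+h$.

Class-$c$ paths are longer than $2h$, so each such path through $s$ contains one of these descendants. The tail sums of $1/n''$ are therefore at most $4^{c-r+1}$. Each deep step is counted at most twice in $|n''|$. By Lemma A.1,
$$4^{r-c}\,W(\mathcal T_c(P_r))^2\le4|n''|\le8\sum_{s\in\mathcal T_c(P_r)\text{ deep}}2^{r-r(s)}n_s.$$
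Summing over $r$ gives at most $16\sum_{s\text{ deep}}n_s$. A step of depth $q$ is a deep step of class $c$ only if $q\le2^c<4q$, which allows two values of $c$. Summing over $c$ gives $32|n|$. $\square$

*Proof of Eq. (3) and Lemma 3.3.* The first inequality of Eq. (3) holds by construction. By Lemma A.1, the class copies cost $\Lambda(P)$ in total. The trunk costs $(Dw_0)^2$. Since $D\le T_-$, we have $Dw_0\le(T_+-D)/T_+$. If $c$ is the class of a longest path, then $W(\mathcal T_c(P))\ge T_+-D$ and $2^c<2T_+$. So the trunk costs at most $4\Lambda(P)$, proving Eq. (3).

Give each step the total design of its copies, and an arbitrarily small amount if it has none. By Eqs. (3) and (4), every path difference has norm at most $1+2+2=5$. Thus $\rho(P)\le25N\le125\Lambda(P)$. Lemma A.2 with $R=0$ gives $\Lambda(P)\le32\rho(P)$.

For equal lengths, a design feasible for $\rho$ has tail sums $\sum1/n_s\le T^2$. Conversely, tail sums at most $T^2/2$ imply feasibility. Now apply Lemma A.1. $\square$

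## A.3 Proof of Lemma 3.4: Confidence Bounds

Regard all batches as drawn independently in advance, and merely revealed by the algorithm.

**Step 1: cost.** Suppose that batch $(v,j)$ is opened, with $j\ge2$. By Eq. (5), some $u\preceq v$ has $L_Q(u)\ge2^{j-1}m(u)$. The topmost nodes with this property have disjoint subtrees, so their loads sum to at most one. Their cost shares therefore sum to at most $2^{1-j}$. The same bound is trivial for $j=1$. The total intensity is thus at most
$$N\sum_{j\ge1}2^{1-j}B_j\le CN\alpha^{-2}\log(2/\zeta).$$
This proves (i).

**Step 2: one level along one chain.** Put $\xi_{v,j}=w_v(\widehat\theta_{v,j}-\theta_v)$, and $\xi_{v,j}=0$ for skipped nodes. Call $v$ *$j$-bad* if $|\sum_{u\preceq v'}\xi_{u,j}|>x_j$ for some $v'\preceq v$. Descendants of $j$-bad nodes are $j$-bad. We claim that
$$\mathbb P(v\text{ is }j\text{-bad})\le\zeta4^{-j}.\tag{8}$$

Let $y$ be a score at $u$, and let $|a|\le1$. Since $e^x\le1+x+x^2$ for $x\le3/2$,
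$$\mathbb Ee^{ay}\le e^{a\theta_u+a^2/2}\le1+a\theta_u+3a^2.$$
Let $u$ be unskipped and $|\lambda|\le\kappa B_j$. Then $a=\lambda w_u/(n_uB_j)$ satisfies $|a|\le1$, and the compound Poisson formula gives
$$\log\mathbb Ee^{\lambda\xi_{u,j}}=n_uB_j\big(\mathbb Ee^{ay}-1-a\theta_u\big)\le\frac{3\lambda^2w_u^2}{n_uB_j}.$$
By Eq. (3), these bounds sum to at most $3\lambda^2/B_j$ along the ancestors of $v$. Ville's inequality with $\lambda=\pm B_jx_j/6$ bounds the probability in Eq. (8) by $2e^{-B_jx_j^2/12}=\zeta4^{-j}$.

**Step 3: locating an error.** By Eq. (3), the skipped nodes $u\preceq v$ have total weight at most $\kappa\sum_{u\preceq v}w_u^2/n_u\le\kappa$. They contribute at most $\kappa$ to the error of $\widehat V_t(v)$.

The level $J_t$ is nondecreasing along the chain from the root to $v$, so the nodes of level $j$ form an interval. If the last node of this interval is not $j$-bad, the interval's noise is a difference of two prefix sums and is at most $2x_j$ in absolute value. Moreover, $\sum_j2x_j=2\kappa$.

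Suppose now that $|\widehat V_t(v)-V(v)|>3\kappa$. Then, for some $j$, there is a $j$-bad node $v'\preceq v$ with $J_t(v')=j$. Let $u$ be the topmost $j$-bad ancestor of $v'$. By Eq. (5),
$$u\preceq v\quad\text{and}\quad L_t(u)<2^jm(u).\tag{9}$$

**Step 4: fixed paths.** By Step 3 and Eq. (8), a fixed node ever has error above $3\kappa$ with probability at most $\sum_j\zeta4^{-j}=\zeta/3$. If $v_0$ and $v_\pi$ both have error at most $3\kappa$, then Eq. (4) bounds the error of $\pi$ by $9\kappa=\alpha$. This proves (ii).

**Step 5: adaptive paths.** Fix $j$ and a topmost $j$-bad node $u$. One round adds at most $1/Q\le m(u)$ to the load of $u$. So the rounds with $L_t(u)<2^jm(u)$ together add at most $2^{j+1}m(u)$. By Eq. (9), for every realization,
$$\frac1Q\sum_t\nu_t\big\{\pi:|\widehat V_t(v_\pi)-V(v_\pi)|>3\kappa\big\}\le\sum_j2^{j+1}\sum_{u\text{ topmost }j\text{-bad}}m(u)=\sum_j2^{j+1}\sum_{v\ j\text{-bad}}\frac{n_v}N.$$
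The right side does not depend on the selection rule. By Eq. (8), its expectation is at most $\sum_j2^{j+1}\zeta4^{-j}=2\zeta$. Errors at $v_0$ add at most $\zeta/3$. This proves (iii). $\square$

## A.4 Proofs of Theorem 3.5 and Proposition 4.1

### A.4.1 Upper Bounds

If $\rho(\Pi)\le\epsilon^2$, every $K$-set is $\epsilon$-optimal by fact (ii). Otherwise, apply Lemma 3.4 to the output round. All of $P_K^\star$ is accurate, except with probability $K\zeta$. Each returned path has $\nu_t$-mass $1/K$, so by Markov's inequality all returned paths are accurate, except with probability $3K\zeta$. These probabilities sum to $\delta/2$.

Outside these events, the $K$-th largest value of $\widehat\mu_t+b$ is at least $\mu(\pi_K)-\alpha$. Hence each returned path has utility at least $\mu(\pi_K)-2\alpha=\mu(\pi_K)-\epsilon$. By Lemma 3.4(i), Eq. (3), Lemma 3.3 and fact (iii), the budget suffices except with probability $\delta/2$. The additive $\log(2/\delta)$ is absorbed because $\rho(\Pi)>\epsilon^2$.

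For Proposition 4.1, take $Z$ attaining $\rho^{(\epsilon/4)}$. Use $\mathcal T\setminus Z$ as the work forest, with weights $1/T$ and the design of Lemma A.1, so that $N=\rho^{(\epsilon/4)}$. Let $v_\pi$ be the last remaining tail step of $\pi$, and set $a_\pi=0$ and $a'_\pi=1$. Lemma 3.4 applies to the truncated utilities $b+V(v_\pi)$, which are within $\epsilon/4$ of $\mu(\pi)$. The argument above with $\alpha=\epsilon/4$ gives the claim. $\square$

### A.4.2 Lower Bounds

We may assume that the expected cost at $\theta=0$ is finite. Let $n$ be any design with $n_s>\mathbb E_0[N_s]$ for all $s$.

Suppose that $h\in[-1,1]^{\mathcal S}$ satisfies $\langle g(\pi)-g(\pi'),h\rangle=3\epsilon$ for some pair of paths. No path is $\epsilon$-optimal under both $h$ and $-h$. So, for one of the two signs, the output at $\theta=0$ is wrong for that sign with probability at least $1/2$. By fact (iv),
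$$\sum_sn_sh_s^2\ge\ell.\tag{10}$$

Fix $\pi$ with a nonempty tail, and a path $\pi'$ that avoids this tail. Put $a=\ell/(4\epsilon T_\pi)$. Let $f_s=\min(1,a/n_s)$ on the tail and $f_s=0$ elsewhere, and let $X=\sum_sf_s/T_\pi$. If $X\ge3\epsilon$, then $h=3\epsilon f/X$ satisfies the hypothesis above. But $n_sf_s^2\le af_s$ gives
$$\sum_sn_sh_s^2\le9\epsilon^2aT_\pi/X\le3\ell/4,$$
contradicting Eq. (10). Therefore
$$\sum_{s\in\mathrm{tail}(\pi)}\min(1,a/n_s)<3\epsilon T_\pi.\tag{11}$$

If $3\epsilon T_{\max}\le1$, every term of Eq. (11) is below one. Then $\sum_{\mathrm{tail}(\pi)}1/n_s\le12\epsilon^2T_\pi^2/\ell$. Lemma A.2 with $R=0$ gives $\Lambda(\Pi)\le384\epsilon^2|n|/\ell$. Letting $n$ decrease to the expected counts and using Lemma 3.3 proves Theorem 3.5(ii).

For Proposition 4.1, $a$ is the same for all paths. Take $Z=\{s\in\mathcal T:n_s\le a\}$. By Eq. (11), $Z$ contains fewer than $3\epsilon T$ steps of each path, and the other steps of each tail satisfy $\sum1/n_s\le12\epsilon^2T^2/\ell$. Lemma A.1 gives $|n|\ge\rho^{(3\epsilon)}\ell/(12\epsilon^2)$. $\square$

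## A.5 Proof of Theorem 3.6

Define $\Delta_p=\mu(\pi_p)-\mu(\pi_{K+1})$ for $p\le K$, and $\Delta_p=\mu(\pi_K)-\mu(\pi_p)$ for $p>K$. Let $P_r=\{\pi_p:\Delta_p\le4\cdot2^{-r}\}$. All gaps are at most 2, so $P_0=\Pi$. We set $\rho(\emptyset)=0$.

### A.5.1 One Stage

Condition on the past, and suppose that all earlier decisions agree with $P_K^\star$. Let $A_r$ be the active set in stage $r$. Then $G=P_K^\star\cap A_r$ has exactly $k$ members.

Call the stage *successful* if, in its output round, all of $G$ is accurate and the inaccurate paths have $\nu_t$-mass below $1/(128K)$. By Lemma 3.4 and Markov's inequality, the stage fails with probability at most $385K\zeta\le\delta/(4r^2)$. These bounds sum to less than $\delta/2$.

Consider a successful stage. Each member of the empirical top $k+1$ has mass at least $1/(4K)$, so it is accurate. Add $b$ to all estimates, which changes no decision.

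*The decisions are correct.* If $\pi\in G$ were rejected, the empirical top $k$ would contain some $\pi'\notin G$. Then
$$\widehat\mu_{(k)}\le\mu(\pi')+\alpha\le\mu(\pi)+\alpha\le\widehat\mu_t(\pi)+2\alpha,$$
a contradiction. If $\pi\notin G$ were accepted, it would lie in the empirical top $k$, and some $\pi'\in G$ would lie outside it. Then
$$\widehat\mu_{(k+1)}\ge\mu(\pi')-\alpha\ge\mu(\pi)-\alpha\ge\widehat\mu_t(\pi)-2\alpha,$$
again a contradiction. This argument allows ties, so PLAR is $\delta$-correct.

*Accurate undecided paths lie in $P_r$.* Accuracy of $G$ gives $\widehat\mu_{(k)}\ge\mu(\pi_K)-\alpha$. The empirical top $k+1$ contains an accurate path outside $G$, so $\widehat\mu_{(k+1)}\le\mu(\pi_{K+1})+\alpha$. An accurate undecided path therefore satisfies
$$\mu(\pi_K)-4\alpha\le\mu(\pi)\le\mu(\pi_{K+1})+4\alpha,$$
which places it in $P_r$.

*The design value contracts.* Suppose $A_{r+1}=U_t$ is nonempty. Split $\omega_t$ into its restriction to pairs of accurate paths and the remainder. The first part is supported on $P_r^2$. The remainder has mass at most four times the $\nu_t$-mass of the inaccurate paths, and hence at most $1/32$. By fact (i), $\sqrt{\rho(A_{r+1})}\le\sqrt{\rho(P_r)}+\sqrt{\rho(A_r)/32}$. Thus, whether or not $A_{r+1}$ is empty,
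$$\rho(A_{r+1})\le2\rho(P_r)+\rho(A_r)/16.\tag{12}$$

### A.5.2 Total Cost

Suppose that $\Delta_{\mathcal C}>0$ and that every stage succeeds. Let $r_\star$ be the least $r$ with $4\cdot2^{-r}<\Delta_{\mathcal C}$, so that $2\le r_\star\le\log_2(8/\Delta_{\mathcal C})$. The set $P_{r_\star}$ is empty. If stage $r_\star$ is reached, it therefore accepts all of $G$, and the algorithm stops.

Put $u_r=4^r\rho(A_r)$. Then $u_1=4\rho(P_0)$, and Eq. (12) gives $u_{r+1}\le8\cdot4^r\rho(P_r)+u_r/4$. Summing over the executed stages,
$$\sum_ru_r\le\frac{32}3\sum_{r\ge0}4^r\rho(P_r).$$

Let $n$ be feasible for $H(\theta)$. In the norm $\|\cdot\|_n$, each $g(\pi_p)$ is within $\Delta_p$ of $g(\pi_K)$ or of $g(\pi_{K+1})$. These two are within $\Delta_{\mathcal C}\le\Delta_p$ of each other. So $P_r$ has diameter at most $12\cdot2^{-r}$. Lemma A.2 applied to $144n$, together with Lemma 3.3, gives $\sum_ru_r\le CH(\theta)$.

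By Lemma 3.4(i), Eq. (3) and Lemma 3.3, stage $r$ has intensity at most $Cu_r\log(Kr_\star/\delta)$. Facts (ii) and (iii) complete the proof of part (i). $\square$

### A.5.3 Lower Bound

Stop the algorithm after $B$ calls, and let $n$ be any design exceeding its expected counts under $\theta$. Fix $p\le K<p'$. Put $z=g(\pi_p)-g(\pi_{p'})$ and $\Delta=\langle z,\theta\rangle$.

Suppose first that $\Delta<1/(2T_{\max}^2)$. Take $\Delta'\in(\Delta,1/(2T_{\max}^2))$, and set
$$h_s=-\frac{\Delta'z_s}{n_s\|z\|_n^2}.$$
Each nonzero $|z_s|$ is at least $T_{\max}^{-2}$, so $|h_s|\le\Delta'/|z_s|\le1/2$. Thus $\theta+h$ is admissible, and under it $\pi_{p'}$ strictly beats $\pi_p$.

Apply fact (iv) to the event that $P_K^\star$ is returned within $B$ calls. This gives $\Delta'^2/\|z\|_n^2\ge\ell$. Letting $\Delta'\downarrow\Delta$ yields $\|z\|_{n/\ell}\le\Delta$.

The constraints with $\Delta\ge1/(2T_{\max}^2)$ are met by $4T_{\max}^4$ times any design feasible for $\rho(\Pi)$. Adding the two designs and taking infima gives $H(\theta)\le B/\ell+4T_{\max}^4\rho(\Pi)$. $\square$

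## A.6 Proof of Theorem 4.2

Let the steps be the points of $\mathbb F_T^2$, and let the paths be the $T^2$ nonvertical lines. Two lines share at most one point. The design $n_s=2/T$ shows that $\rho(\Pi)\le2T$, so $\rho(\Pi)\log M\le4T\log T$. It therefore suffices to rule out a budget $B\le c\,\epsilon^{-2}T\log T$ with $c=1/64$.

**Step 1: priors.** Put $\sigma^2=\epsilon^2T/\log T$. Under $\mathbb P_0$, the $\theta_s$ are independent $N(0,\sigma^2)$. Under $\mathbb P_\pi$, we add $4\epsilon$ to each step of $\pi$.

Before this shift, each line average is $N(0,\epsilon^2/\log T)$. With probability tending to one as $T\to\infty$, all these averages are below $5\epsilon/2$, and that of $\pi$ is above $-\epsilon/4$. The shift raises every other line by at most $4\epsilon/T$, so $\pi$ becomes the only $\epsilon$-optimal path. For fixed $T$, we have $\theta\in[-1,1]^{\mathcal S}$ with probability tending to one as $\epsilon\to0$. Hence, for large $T$ and small $\epsilon$, a correct algorithm returns $\pi$ with $\mathbb P_\pi$-probability at least $1/2$.

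**Step 2: few lines are well explored.** Let $\phi(n)=n\sigma^2/(1+n\sigma^2)\in[0,1]$. Every run satisfies $\sum_s\phi(N_s)\le B\sigma^2\le cT^2$. Call a line *heavy* if the average of $\phi(N_s)$ along it exceeds $2c$.

The points of a uniformly random line are uniform in their columns and pairwise independent. The average along that line therefore has mean at most $c$ and variance at most $c/T$. By Chebyshev's inequality, at most a fraction $1/(cT)$ of the lines are heavy.

Let $E_\pi$ be the event that $\pi$ is heavy at the end of the run or is returned. Averaging over lines gives some $\pi$ with
$$\mathbb P_0(E_\pi)\le\frac1{cT}+\frac1{T^2}\le\frac2{cT}.$$

**Step 3: stopped information.** Stop the run just before any call that would make this $\pi$ heavy. This truncation is in the spirit of Simchowitz et al. (2017). The stopped transcript, including the algorithm's internal randomness, determines $E_\pi$.

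Given the past, the $(n+1)$-th score at $s\in\pi$ is Gaussian with variance $1+\sigma^2/(1+n\sigma^2)$ under both laws. The two means differ by $4\epsilon/(1+n\sigma^2)$. The conditional divergence is therefore
$$\frac{8\epsilon^2}{(1+n\sigma^2)(1+(n+1)\sigma^2)}=\frac{8\epsilon^2}{\sigma^2}\big(\phi(n+1)-\phi(n)\big).$$
Scores outside $\pi$ contribute nothing. By the chain rule, the divergence of $\mathbb P_\pi$ from $\mathbb P_0$ on the stopped transcript is at most
$$\frac{8\epsilon^2}{\sigma^2}\cdot2cT=\tfrac14\log T.$$
Since $\mathbb P_\pi(E_\pi)\ge1/2$, data processing shows that this divergence is at least $\frac12\log(cT/2)-\log2$. For large $T$, the two bounds contradict each other. $\square$
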